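\documentclass{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\PiS}{\Pi_{\mathrm{S}}}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof that the Number of Trials Matters in\\
Infinite-Horizon General-Utility Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a general-utility Markov decision process (GUMDP), a policy is scored by a
function of its state-action visitation frequencies. Santos, Sardinha and Melo
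determined when, over an infinite horizon, the expected score depends on the
number of sampled trajectories, and they bounded this dependence. We give a
short proof of their results at full strength. First, for discounted GUMDPs,
we treat each trajectory as a single sample, which shortens the proof of the
upper bound and removes the horizon from its logarithmic term. Second, for
average GUMDPs, where most of the original work lies, we derive both the
unichain equivalence and the multichain lower bound from one telescoping
identity. The argument invokes no ergodic theorem, uses no return times, and
does not classify the states of an auxiliary state-action chain.
\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) \citep{puterman} score a policy by a linear
function of its occupancy, that is, of the frequencies with which it visits
state-action pairs. Tasks such as exploration and imitation call for
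non-linear functions, and general-utility MDPs (GUMDPs) allow them
\citep{zhang,zahavy}. With a non-linear function, scoring the expected
occupancy is no longer the same as scoring the occupancy observed in $K$
trials. \citet{mutti22,mutti23} analyzed this mismatch for finite horizons.

\citet{santos} settled the infinite-horizon case. Their main result is a
classification: the mismatch can occur in discounted GUMDPs and in multichain
average GUMDPs, but not in unichain average GUMDPs. Together with the
accompanying bounds, it makes up their Theorems 4.1--4.6.

The long part of their proof concerns the average setting (Theorems 4.4 and
4.6). It starts from the ergodic theorem for irreducible Markov chains and
extends it to reducible chains. To account for actions, it then builds a second
chain on state-action pairs and matches, in nine steps, the transient states,
recurrent classes, absorption probabilities and stationary distributions of the
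two chains. The unichain case receives a separate proof.

In this work, we prove all six theorems, under their original numbers, without
that machinery. One lemma with a half-page proof (Lemma~\ref{lem:limit})
replaces it. The visitation frequencies of a trajectory satisfy a linear
balance equation up to an error of mean square $O(1/H)$, where $H$ is the
number of steps, and that equation has only one normalized solution on each
recurrent class. This gives the existence of the long-run frequencies, their
state marginal and their dependence on the action all at once. Along the way,
Theorem~\ref{thm:unichain} loses its hypotheses on the objective and
Theorem~\ref{thm:upper} gains a sharper bound. The techniques are classical, in
particular the use of balance equations for sample paths \citep{derman}. Our
contribution is the shorter route, and Section~\ref{sec:related} credits each
ingredient.

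\section{Background}
\label{sec:background}
We fix finite sets $\cS$ of states and $\cA$ of actions, transition
probabilities $p(s'|s,a)$, and an initial distribution $p_0$. A policy $\pi$
generates a random trajectory $T=(S_0,A_0,S_1,A_1,\ldots)$. We write $\Delta$
for the probability simplex over $\cS\times\cA$, and $e_t\in\Delta$ for the
indicator vector of the pair $(S_t,A_t)$. The set of stationary, possibly
stochastic, policies is $\PiS$. Under $\pi\in\PiS$, the states form a Markov
chain with matrix $P^\pi(s,s')=\sum_a\pi(a|s)\,p(s'|s,a)$.

\paragraph{The infinite-horizon discounted setting}
For $\gamma\in[0,1)$, the occupancy of $\pi$ is
$d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E[e_t]$.

\paragraph{The infinite-horizon average setting}
For $\pi\in\PiS$, the occupancy is
$d_\pi=\lim_{H\to\infty}\frac1H\sum_{t<H}\E[e_t]$. A set of states is
\emph{closed} if the chain $P^\pi$ cannot leave it. The \emph{recurrent
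classes} $\cR_1,\ldots,\cR_N$ are the minimal non-empty closed sets. Two
elementary facts underlie the statement of Theorem~\ref{thm:avg-lower}; for
completeness, Appendix~\ref{app:chains} proves them.
\begin{itemize}
\item[(F1)] Almost surely, the trajectory enters exactly one recurrent class
and stays there. We call its index $C$, and we set
$\alpha_l=\Prob(C=l)=\lim_{t\to\infty}\Prob(S_t\in\cR_l)$.
\item[(F2)] Exactly one distribution $\mu_l$ supported in $\cR_l$ satisfies
$\mu_l=\mu_lP^\pi$.
\end{itemize}
The process is \emph{unichain} if $N=1$ for each \emph{deterministic}
stationary policy, and \emph{multichain} otherwise.

\subsection{General-utility Markov decision processes}
A GUMDP $\cM_f=(\cS,\cA,p,p_0,f)$ adds an objective $f:\Delta\to\mathbb{R}$ to
these data. We call $f$ \emph{$L$-Lipschitz} if $|f(x)-f(y)|\le L\|x-y\|_1$ on
$\Delta$. For $c>0$, we call $f$ \emph{$c$-strongly convex} if
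$g=f-\frac c2\|\cdot\|_2^2$ is convex. This covers the definition in
\citet{santos}, whose gradient inequality rearranges to
$g(x)\ge g(y)+\langle\nabla f(y)-cy,\,x-y\rangle$.

\paragraph{Illustrative GUMDPs}
Two examples will suffice, both with $f(x)=\|x\|_2^2$. In $\cM_1$ there are one
state and two actions. In $\cM_2$ there are one action and two absorbing
states, and $p_0$ is uniform. The second is a pared-down version of the example
$\cM_{f,3}$ of \citet{santos}.

\section{Expected and Empirical Objectives for GUMDPs}

\subsection{Empirical state-action occupancies}
The empirical occupancy of one trajectory is
\[
\hat d_T=(1-\gamma)\sum_{t\ge0}\gamma^te_t\quad\text{(discounted)},
\qquad
\hat d_T=\lim_{H\to\infty}\frac1H\sum_{t<H}e_t\quad\text{(average)}.
\]
Lemma~\ref{lem:limit} will show that the limit exists almost surely when
$\pi\in\PiS$. In both settings $\E[\hat d_T]=d_\pi$, by bounded convergence. In
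the discounted setting we also use the truncation
\[
\hat d_{T,H}=\frac{1-\gamma}{1-\gamma^H}\sum_{t<H}\gamma^te_t\in\Delta .
\]
Given $K$ independent trajectories $\cT_K=(T_1,\ldots,T_K)$, we put
$\hat d_{\cT_K}=\frac1K\sum_k\hat d_{T_k}$ and
$\hat d_{\cT_K,H}=\frac1K\sum_k\hat d_{T_k,H}$.

\subsection{Infinite and finite trials objectives}
The \emph{finite trials} and \emph{infinite trials} objectives are
\[
f_K(\pi)=\E\big[f(\hat d_{\cT_K})\big],\qquad f_\infty(\pi)=f(d_\pi).
\]
They agree for linear $f$, since $\E[\hat d_{\cT_K}]=d_\pi$. For strongly
convex $f$, their difference is bounded below by a variance. This step is the
same as in \citet{santos}.

\begin{lemma}
\label{lem:variance}
In either setting, if $f$ is $c$-strongly convex and $\pi\in\PiS$, then
\[
f_K(\pi)-f_\infty(\pi)\ \ge\ \frac{c}{2K}\sum_{s,a}\Var\big[\hat d_T(s,a)\big].
\]
Equality holds for $f=\frac c2\|\cdot\|_2^2$.
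\end{lemma}
\begin{proof}
Write $f=g+\frac c2\|\cdot\|_2^2$. By Jensen's inequality, $g$ contributes a
non-negative amount to the difference. The quadratic term contributes
$\frac c2\sum_{s,a}\Var[\hat d_{\cT_K}(s,a)]$, and averaging $K$ independent
copies divides each variance by $K$.
\end{proof}

\section{Policy Evaluation with Finitely Many Trials}
We now prove the six theorems, first for discounted and then for average
occupancies. The two subsections can be read independently. Throughout,
$K\ge1$ is arbitrary.

\subsection{The infinite-horizon discounted setting}
Under discounting, a single state already produces a mismatch.

\begin{theorem}
\label{thm:disc-mismatch}
For each $\gamma\in[0,1)$, there are a discounted GUMDP and a policy
$\pi\in\PiS$ with $f_K(\pi)>f_\infty(\pi)$ for all $K$.
\end{theorem}
\begin{proof}
Take $\cM_1$ with the uniform policy. The actions are independent fair coins,
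so both coordinates of $\hat d_T$ have variance
$\frac14(1-\gamma)^2\sum_t\gamma^{2t}$. The equality case of
Lemma~\ref{lem:variance} gives
$f_K(\pi)-f_\infty(\pi)=\frac{1-\gamma}{2K(1+\gamma)}$.
\end{proof}

The general lower bound is Lemma~\ref{lem:variance} expressed through returns.

\begin{theorem}
\label{thm:disc-lower}
Consider a discounted GUMDP whose objective is $c$-strongly convex, and
$\pi\in\PiS$. Let $J_{s,a}=\sum_{t\ge0}\gamma^t\mathbf 1(S_t=s,A_t=a)$ be the
discounted return for the indicator reward of $(s,a)$. Then
\[
f_K(\pi)-f_\infty(\pi)\ \ge\ \frac{c}{2K}\sum_{s,a}\Var\big[\hat d_T(s,a)\big]
=\frac{c(1-\gamma)^2}{2K}\sum_{s,a}\Var[J_{s,a}].
\]
\end{theorem}
\begin{proof}
Substitute $\hat d_T(s,a)=(1-\gamma)J_{s,a}$ in Lemma~\ref{lem:variance}.
\end{proof}

For the upper bound, and only there, we use the inequality of
\citet{hoeffding}: if $\bar U$ is the mean of $K$ independent random variables
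with values in $[-1,1]$, then
$\Prob(\bar U-\E\bar U>\epsilon)\le \exp(-K\epsilon^2/2)$ for all $\epsilon>0$.

\begin{theorem}
\label{thm:upper}
Consider a discounted GUMDP whose objective is $L$-Lipschitz, and put
$n=|\cS||\cA|$. For every policy $\pi$, every $H\ge1$ and every
$\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{align*}
\big|f_\infty(\pi)-f(\hat d_{\cT_K,H})\big|
&\le L\left(\sqrt{\frac{2\log(2^n/\delta)}{K}}+2\gamma^H\right)
\le L\left(\sqrt{\frac{2n\log(2H/\delta)}{K}}+2\gamma^H\right).
\end{align*}
\end{theorem}
\begin{proof}
Let $y=\E[\hat d_{T,H}]$. Splitting the series for $d_\pi$ at time $H$ gives
$d_\pi=(1-\gamma^H)y+\gamma^Hw$ for some $w\in\Delta$, so
$\|d_\pi-y\|_1\le2\gamma^H$. Next,
\[
\|\hat d_{\cT_K,H}-y\|_1
=\max_{\sigma\in\{-1,1\}^n}\langle\sigma,\hat d_{\cT_K,H}-y\rangle .
\]
For each $\sigma$, the $K$ variables $\langle\sigma,\hat d_{T_k,H}\rangle$ are
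independent, lie in $[-1,1]$ and have mean $\langle\sigma,y\rangle$. The
maximum therefore exceeds $\epsilon=\sqrt{2\log(2^n/\delta)/K}$ with
probability at most $2^n\exp(-K\epsilon^2/2)=\delta$. The triangle inequality
and the Lipschitz property give the first bound. The second follows from
$2^n/\delta\le(2H/\delta)^n$.
\end{proof}

The second bound is the one stated by \citet{santos}. It diverges as
$H\to\infty$ because it comes from a union bound over time steps. The first
bound is non-increasing in $H$.

\subsection{The infinite-horizon average setting}
Fix $\pi\in\PiS$, and define $\nu_l\in\Delta$ by
$\nu_l(s,a)=\mu_l(s)\pi(a|s)$. The following lemma says that the empirical
occupancy depends only on the class $\cR_C$ that the trajectory enters.

\begin{lemma}
\label{lem:limit}
Almost surely, $Z_H=\frac1H\sum_{t<H}e_t$ converges to $\nu_C$. Thus
$\hat d_T=\nu_C$ and $d_\pi=\sum_l\alpha_l\nu_l$.
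\end{lemma}
\begin{proof}
Consider the linear map $\Phi$, which sends $\Delta$ into itself, given by
\[
(\Phi x)(s',a')=\pi(a'|s')\sum_{s,a}x(s,a)\,p(s'|s,a).
\]
The interaction protocol says that $\E[e_{t+1}\mid e_0,\ldots,e_t]=\Phi e_t$.
So the vectors $D_t=e_{t+1}-\Phi e_t$ satisfy $\E\langle D_u,D_t\rangle=0$ for
$u<t$. Also $\|D_t\|_2^2\le2$, because $D_t$ is a difference of probability
vectors. By telescoping,
\begin{equation}
\label{eq:balance}
Z_H-\Phi Z_H=\bar D_H+\frac{e_0-e_H}{H},
\qquad\text{where}\quad \bar D_H=\frac1H\sum_{t<H}D_t
\quad\text{has}\quad \E\|\bar D_H\|_2^2\le\frac2H .
\end{equation}
The series $\sum_m\|\bar D_{m^2}\|_2^2$ has finite expectation, so its terms
tend to zero almost surely. Hence $Z_{m^2}-\Phi Z_{m^2}\to0$ almost surely.

Fix a trajectory with this property that enters $\cR_l$, and let $x\in\Delta$
be any limit point of $(Z_{m^2})$. Then $x=\Phi x$. The state marginal
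$\mu(s)=\sum_ax(s,a)$ is supported in $\cR_l$, since only finitely many steps
are spent elsewhere. Summing $x=\Phi x$ over $a'$ gives
\[
\mu(s')=\sum_{s,a}x(s,a)\,p(s'|s,a),
\qquad\text{so that $x=\Phi x$ reads}\qquad
x(s',a')=\mu(s')\pi(a'|s').
\]
Substituting the second equation into the first yields $\mu=\mu P^\pi$. By
(F2), $\mu=\mu_l$, and so $x=\nu_l$. Since $\Delta$ is compact,
$Z_{m^2}\to\nu_l$.

Finally, if $m^2\le H<(m+1)^2$, then
$\|Z_H-Z_{m^2}\|_1\le2(H-m^2)/H\le4/m$. Hence $Z_H\to\nu_l$. By (F1), this
covers almost every trajectory.
\end{proof}

With a single recurrent class, $\nu_C$ is not random. This gives the unichain
equivalence, with no continuity or boundedness assumption on $f$.

\begin{theorem}
\label{thm:unichain}
In a unichain average GUMDP with an arbitrary objective $f$, every
$\pi\in\PiS$ satisfies $f_K(\pi)=f_\infty(\pi)$.
\end{theorem}
\begin{proof}
In each state, choose one action to which $\pi$ gives positive probability.
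Each $\cR_l$ remains closed under the resulting deterministic policy, so each
contains that policy's only recurrent class. As the $\cR_l$ are disjoint,
$N=1$. Lemma~\ref{lem:limit} now gives $\hat d_{\cT_K}=\nu_1=d_\pi$ almost
surely.
\end{proof}

With two recurrent classes, the equivalence can fail.

\begin{theorem}
\label{thm:multichain}
There are a multichain average GUMDP and a stationary, hence Markovian, policy
$\pi$ with $f_K(\pi)>f_\infty(\pi)$ for all $K$.
\end{theorem}
\begin{proof}
In $\cM_2$, the vector $\hat d_T$ is $(1,0)$ or $(0,1)$ with equal probability.
The equality case of Lemma~\ref{lem:variance} gives
$f_K(\pi)-f_\infty(\pi)=\frac1{2K}$.
\end{proof}

The general lower bound follows by combining the two lemmas.

\begin{theorem}
\label{thm:avg-lower}
Consider an average GUMDP whose objective is $c$-strongly convex, and
$\pi\in\PiS$. With $\cR_l$, $\mu_l$ and $\alpha_l$ as in
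Section~\ref{sec:background},
\[
f_K(\pi)-f_\infty(\pi)\ \ge\ \frac{c}{2K}\sum_{l=1}^N\alpha_l(1-\alpha_l)
\sum_{s\in\cR_l}\sum_{a\in\cA}\pi(a|s)^2\mu_l(s)^2 .
\]
Equality holds for $f=\frac c2\|\cdot\|_2^2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:limit}, $\hat d_T(s,a)=\mathbf 1(C=l)\,\mu_l(s)\pi(a|s)$ for
$s\in\cR_l$, and $\hat d_T(s,a)=0$ if $s$ lies in no recurrent class. The
Bernoulli variable $\mathbf 1(C=l)$ has variance $\alpha_l(1-\alpha_l)$. Apply
Lemma~\ref{lem:variance}.
\end{proof}

The bound is positive unless some $\alpha_l$ equals one, and in that case
$\hat d_T$ is almost surely constant. So, for strongly convex $f$, the two
objectives agree at $\pi$ exactly when only one recurrent class is reachable
from $p_0$.

\section{Related Work}
\label{sec:related}
The closest work is that of \citet{santos}, who built on the finite-horizon
analysis of \citet{mutti22,mutti23}. The six theorems are theirs, apart from
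the small strengthenings above. So is the reduction to a variance in
Lemma~\ref{lem:variance}, and Lemma~\ref{lem:limit} is a vector form of the two
lemmas in their Appendix B. Their proofs of Theorems~\ref{thm:disc-mismatch},
\ref{thm:disc-lower} and \ref{thm:multichain} were already short, and we
include those results for completeness. Our simplification concerns
Theorems~\ref{thm:upper}, \ref{thm:unichain} and \ref{thm:avg-lower}. Later
papers treat policy optimization in the discounted setting
\citep{santos-planning,santos-risk}, and we know of no other proof of these
theorems.

The almost sure limit of the state frequencies of a reducible chain is
classical. It is usually obtained by cutting the trajectory at its returns to a
state and applying the strong Markov property and the strong law of large
numbers; see, for instance, \citet{halidias}. To reach
Theorem~\ref{thm:avg-lower} that way, one must still relate mean return times
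to stationary probabilities and pass from states to state-action pairs.

We follow instead the literature on state-action frequencies, where a
martingale argument shows that limit points of empirical frequencies satisfy
the balance equations; see \citet[Chap.~7]{derman}, \citet{altman} and
\citet{mannor}. For a stationary policy, keeping the factor $\pi(a'|s')$ inside
$\Phi$ lets the same equation determine the action frequencies too. Passing
through the squares $H=m^2$, which spares us a martingale limit theorem, is the
device of \citet{rajchman}. The union bound over sign vectors in
Theorem~\ref{thm:upper} is the standard argument for empirical distributions
\citep{weissman}, applied here to whole trajectories.

\section{Conclusion}
We proved the classification of \citet{santos} and all of its accompanying
bounds. The classification and the lower bounds rest on one principle, used
twice: second moments of orthogonal terms add. Across trials, it gives the
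factor $1/K$ in Lemma~\ref{lem:variance}. Across time, it gives the factor
$1/H$ in \eqref{eq:balance}. Table~\ref{tab:summary} lists what the new proofs
replace. As in the original theorems, the results for the average setting
concern the evaluation of a fixed stationary policy.

\begin{table}[ht]
\centering
\small
\caption{Ingredients of the three longer proofs.}
\label{tab:summary}
\begin{tabular}{@{}l p{6.3cm} p{4.7cm}@{}}
\toprule
\textbf{Result} & \textbf{Original proof} & \textbf{This proof}\\
\midrule
Theorem~\ref{thm:upper}
& $\ell_1$ concentration at each time step, then a union bound over time
& Scalar concentration, applied to whole trajectories\\[3pt]
Theorem~\ref{thm:unichain}
& Ergodic theorem, applied to two chains; continuity and boundedness of $f$
& Lemma~\ref{lem:limit}\\[3pt]
Theorem~\ref{thm:avg-lower}
& Variance bound; ergodic theorem; extension to reducible chains; nine-step
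comparison with a state-action chain
& Variance bound; Lemma~\ref{lem:limit}\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Recurrent Classes}
\label{app:chains}
We recall the textbook arguments that make $\alpha_l$ and $\mu_l$ well defined.

\begin{proof}[Proof of (F1)]
An intersection of closed sets is closed, so distinct recurrent classes are
disjoint. The states reachable from a given state form a closed set, which
contains a recurrent class. Hence there is $\eta>0$ such that, from every
state, the chain enters a recurrent class within $|\cS|$ steps with probability
at least $\eta$. It avoids all classes for $j|\cS|$ steps with probability at
most $(1-\eta)^j$, which tends to zero. Since $\cR_l$ is closed, the events
$\{S_t\in\cR_l\}$ increase to $\{C=l\}$, up to null sets.
\end{proof}

\begin{proof}[Proof of (F2)]
Take any distribution $\rho$ on $\cR_l$. Multiplication by $P^\pi$ changes
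$\frac1H\sum_{t<H}\rho(P^\pi)^t$ by at most $2/H$ in $\ell_1$, so every limit
point of these averages is a stationary distribution on $\cR_l$. For
uniqueness, a non-negative vector $v=vP^\pi$ supported in $\cR_l$ has closed
support, so it is either zero or positive throughout $\cR_l$. Given stationary
distributions $\mu$ and $\mu'$ on $\cR_l$, apply this to $v=\mu-\lambda\mu'$
with $\lambda=\min_{s\in\cR_l}\mu(s)/\mu'(s)$. This vector vanishes at a state
of $\cR_l$, so $v=0$. Comparing total masses gives $\lambda=1$ and $\mu=\mu'$.
\end{proof}

\end{document}
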